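# Sharp Benefits of Task-Specific Prompts for In-context Learning at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A task-specific prompt tells an in-context learner which prior generated its regression problem. Chang et al. (2025) computed the value of such prompts for one linear attention layer whose weights have a preconditioning form. We remove this restriction and treat every depth $L$, with any width and number of attention heads. Suppose that labels are noisy, $L\ge2$, and the context holds $n$ examples. For almost all task priors, the excess loss over the task-aware Bayes predictor is $\Theta(n^{-2})$ without prompts, and it stays $\Theta(n^{-2})$ when prompts are tuned after pretraining. Joint training reduces it to $\Theta(n^{-(3^L-1)/2})$. We determine the leading constants, and the depth needed to compensate for short prompts up to an absolute additive constant. At every depth, task-specific prediction heads preserve the rate and replace the total task covariance by the within-task covariance. For one layer, we give the unrestricted optimum in closed form at every $n$.

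## 1 Introduction

Language models can infer a prediction rule from examples in their input, an ability known as in-context learning (ICL; Brown et al., 2020). The examples usually come with a prompt that describes the task, and this prompt can itself be trained (Lester et al., 2021). With task index $k$, input sequence $Z$, weights $\mathcal W$ and prompts $P_k$, the objective is

$$\mathbb E\big[(y-f_{\mathcal W}(P_k,Z))^2\big].$$

One can omit the prompts (plain training), fit them after the weights (fine-tuning), or fit both together (joint training).

Chang et al. (2025) solved these three problems for linear regression with $K$ Gaussian priors. Their solutions concern one attention head in one layer, with weights restricted to a preconditioning form. They leave the unrestricted versions open and study deeper models numerically. In their setting a prompt stores only a prior mean, and the three losses have the same leading term as $n\to\infty$. We ask:

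- **Q1.** What are the optimal losses for arbitrary weights and depth?
- **Q2.** Can joint training improve on the *rate* of fine-tuning, and how long must the prompts be?
- **Q3.** Do task-specific heads still help a deep model?

The table gives the leading term of the optimal excess loss. Here $D=(3^L-1)/2$, $d$ is the dimension and $\sigma$ is the noise level. The task vector has mean $\bar\mu$, total covariance $C$ and within-task covariance $\bar\Sigma$. The constants and the types of prompt are specified in Section 4.

| Setting | Chang et al., $L=1$ | This work, $L=1$ or $\sigma=0$ | This work, $L\ge2$ and $\sigma>0$ |
|---|---|---|---|
| Plain | $(d+1)(\operatorname{tr}C+\bar\mu^\top\bar\mu)/n$ | $\kappa_D\operatorname{tr}C/n^D$ | $\sigma^4c_{\rm PT}/n^2$ |
| Fine-tuning | $(d+1)(\operatorname{tr}C+\bar\mu^\top\bar\mu)/n$ | $\kappa_D\operatorname{tr}C/n^D$ | $\sigma^4c_{\rm FT}/n^2$ |
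| Joint | $(d+1)(\operatorname{tr}C+\bar\mu^\top\bar\mu)/n$ | $\kappa_D\operatorname{tr}C/n^D$ | $\kappa_D\operatorname{tr}C/n^D$ |
| Task-specific heads | $(d+1)\operatorname{tr}\bar\Sigma/n$ | $\kappa_D\operatorname{tr}\bar\Sigma/n^D$ | $\kappa_D\operatorname{tr}\bar\Sigma/n^D$ |

We make three contributions.

1. **Sharp losses at every depth.** We prove matching bounds, including constants, for all four settings (Theorems 1–3 and 6). With noise and generic priors, joint training beats fine-tuning by a factor of order $n^2$ at depth two and $n^{11}$ at depth three.
2. **The exact one-layer optimum.** We solve joint training at every $n$ without the preconditioning assumption, and determine exactly when that assumption is lossless (Theorem 4).
3. **Prompt length versus depth.** With $d$ input tokens, two layers beat the rate $n^{-2}$ for any $K$. With fewer tokens, the required depth grows logarithmically in $K$, and we find the exact coefficient (Theorem 5).

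## 2 Related work

For centered Gaussian priors, the optimal linear attention layer performs one preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024). For a single prior with nonzero mean, Zhang, Wu and Bartlett (2024) show that an optimal linear transformer block starts this step at the mean, and Xie et al. (2025) supply the starting point through the query. Our constructions use the same centering. Lee, Sohn and Lee (2026) analyze fine-tuning of linear attention weights. The closest work is Chang et al. (2025), whose data model and training settings we adopt.

Deep linear attention can run the GD++ iteration of von Oswald et al. (2023), which converges at second order (Vladymyrov et al., 2024). Gatmiry et al. (2024) prove depth bounds for regression, and Li et al. (2025) exploit the tripling of polynomial degree with each layer. Exact representation of Gram-polynomial maps is studied in arXiv:2612.06913. The prompt-free part of Proposition 1 belongs to this line of work and is proved here only for completeness.

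Wang et al. (2023), Petrov et al. (2024) and Genewein et al. (2025) identify limits of prompt tuning. Lin and Lee (2024) and Wakayama and Suzuki (2025) study Bayesian ICL under task mixtures, and Zhu, Oermann and Cho (2026) convey a prior through a prefix of datasets. Our concern is the optimal loss of each training strategy at a given depth.

We also use three established ideas. A Gaussian prior can be written as artificial observations (Theil and Goldberger, 1961). A prior enters the posterior mean through its score at order $1/n$ (see Johnson, 1970). Algebraic dimension arguments apply to linear attention (Henry et al., 2024).

## 3 Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb E_k$ for expectation given task $k$. The symbol $\mathbb E$ also averages over $k$. Limits are taken as $n\to\infty$ with the depth and data distribution fixed. Weights and prompts may depend on $n$.

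### 3.1 In-context learning

**Definition 1 (Multi-task ICL).** Draw $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, and then $\beta\sim\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. Independently draw $x_i\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,1)$, and set $y_i=x_i^\top\beta+\sigma\varepsilon_i$ for $i\le n+1$. The context tokens are $z_i=(x_i,y_i)$ for $i\le n$. The query token is $(x,0)$ with $x=x_{n+1}$, and the target is $y_{n+1}$.

A feature covariance $\Sigma_x\succ0$ reduces to this case by $x\mapsto\Sigma_x^{-1/2}x$, $\beta\mapsto\Sigma_x^{1/2}\beta$ and a change of basis in the weights. "Almost all priors" refers to Lebesgue measure on $(\mu_k,\Sigma_k)_{k\le K}$, with $\pi$ fixed. Put

$$\bar\mu=\mathbb E\beta,\qquad C=\operatorname{Cov}\beta,\qquad\bar\Sigma=\sum_k\pi_k\Sigma_k,\qquad G=\frac1n\sum_{i\le n}z_iz_i^\top=\begin{bmatrix}S&b\\b^\top&s\end{bmatrix}.$$

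The Bayes predictor that knows $k$ is $x^\top\theta_k$, where

$$\theta_k=(S+\Lambda_k/n)^{-1}(b+\Lambda_k\mu_k/n),\qquad\Lambda_k=\sigma^2\Sigma_k^{-1}.\tag{1}$$

For $\sigma=0$, this formula assumes $n\ge d$. Since $\theta_k$ is the posterior mean, the loss of a predictor $x^\top F_k(G)$ exceeds the Bayes loss by

$$\mathcal E=\mathbb E|F_k(G)-\theta_k|^2.$$

### 3.2 Multi-layer linear attention

Tokens are embedded in $\mathbb R^w$ by a trainable linear map.

**Definition 2 (Task-specific prompts).** An *input prompt* of length $m$ is a matrix $P_k\in\mathbb R^{(d+1)\times m}$ whose columns are prepended before the embedding. A *soft prompt* is a list of vectors in $\mathbb R^w$ prepended after the embedding.

Soft prompts include input prompts as a special case. Chang et al. use input prompts with $m=1$.

Let the rows of $Z_0$ be the resulting tokens. For $\ell=0,\dots,L-1$, set

$$Z_{\ell+1}=Z_\ell+\sum_j(Z_\ell A_{\ell j}Z_\ell^\top)MZ_\ell V_{\ell j}.$$

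Here $j$ indexes attention heads, the matrices $A_{\ell j},V_{\ell j}$ are arbitrary, and $M=\operatorname{diag}(1,\dots,1,0)$ masks the query. The prediction is the inner product of the last row of $Z_L$ with a prediction head $h$.

This class contains the multi-layer model of Chang et al. It also contains their one-layer model without a residual connection, since attention can write to unused coordinates.

### 3.3 Training the attention model

We optimize over widths, numbers of attention heads and all weights.

**Plain training.** $\mathcal E_{\rm PT}$ is the least excess loss without prompts. It is attained, since Proposition 1 makes this a finite-dimensional least-squares problem.

**Fine-tuning.** $\mathcal E_{\rm FT}$ is the infimum over all prompts and all models that attain $\mathcal E_{\rm PT}$. Fine-tuning thus receives the most favorable pretrained optimum.

**Joint training.** $\mathcal E_{\rm JT}$ is the infimum over all prompts and all models.

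For each type and length of prompt, $\mathcal E_{\rm JT}\le\mathcal E_{\rm FT}\le\mathcal E_{\rm PT}$.

## 4 Main Results

### 4.1 Optimal losses

Let $D=(3^L-1)/2$. Let $\mathcal F_j$ be the space of $\mathbb R^d$-valued polynomials of degree at most $j$ in $G$.

**Proposition 1.**

(a) Without a prompt, a depth-$L$ model predicts $x^\top F(G)$ for some $F\in\mathcal F_D$. With any prompt it predicts $x^\top F_k(G)$, where $F_k-F\in\mathcal F_{D-1}$. For input prompts, $F_k(G)=F(G+P_kP_k^\top/n)$.

(b) For each $n$, one network realizes every $F\in\mathcal F_D$ as its prediction head varies.

(c) Given $F\in\mathcal F_D$ and $F_1,\dots,F_K\in F+\mathcal F_{D-1}$, some model realizes $F$ without a prompt and each $F_k$ with one soft token.

So a soft prompt can change everything except the part of degree $D$. At depth one, it can change only the intercept.

We now define the constants. Let $U$ be a centered symmetric Gaussian $d\times d$ matrix with $\mathbb EU_{ij}U_{lp}=\delta_{il}\delta_{jp}+\delta_{ip}\delta_{jl}$. Let $H_D(U)$ be $U^D$ minus its entrywise $L^2$ projection onto polynomials of degree less than $D$ in the entries of $U$. Set

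$$\kappa_D=d^{-1}\mathbb E\|H_D(U)\|_F^2>0.$$

For example, $\kappa_1=d+1$.

Let $\mathcal P_j$ be the space of maps $\mathbb R^d\to\mathbb R^d$ that are polynomials of degree at most $j$ in the $d+1$ quantities $(\beta,|\beta|^2)$. The score of prior $k$ is $\psi_k(\beta)=\Sigma_k^{-1}(\mu_k-\beta)$. Define

$$g=\arg\min_{u\in\mathcal P_D}\mathbb E|u(\beta)-\psi_k(\beta)|^2,$$

$$c_{\rm PT}=\mathbb E|g-\psi_k|^2,\qquad c_{\rm FT}=\sum_k\pi_k\min_{u\in\mathcal P_{D-1}}\mathbb E_k|g-u|^2.$$

These quantities are determined by finitely many Gaussian moments.

**Theorem 1 (Plain training).** If $\sigma>0$ and $L\ge2$, then

$$\boxed{n^2\mathcal E_{\rm PT}\to\sigma^4c_{\rm PT},}$$

and $c_{\rm PT}>0$ unless all $K$ priors coincide. If $\sigma=0$ or $L=1$, then $n^D\mathcal E_{\rm PT}\to\kappa_D\operatorname{tr}C$.

**Theorem 2 (Fine-tuning).** Let $\sigma>0$ and $L\ge2$. With soft prompts of any positive length,

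$$\boxed{n^2\mathcal E_{\rm FT}\to\sigma^4c_{\rm FT}.}$$

The lower bound also holds for input prompts, and for all pretrained models whose prompt-free excess loss is $\mathcal E_{\rm PT}+o(n^{-2})$. If $K\ge2$, then for almost all priors, $c_{\rm FT}>0$ at every $L\ge2$.

Pretraining stores the common approximation $g$ of the scores in the weights. Part of $g$ has degree $D$, and no prompt can remove that part.

**Theorem 3 (Joint training).** Let $\sigma\ge0$ and $L\ge1$. With at least one soft token, or at least $d$ input tokens,

$$\boxed{n^D\mathcal E_{\rm JT}\to\kappa_D\operatorname{tr}C.}$$

The limit is attained by weights that depend on the priors only through $\bar\mu$, together with the input prompts

$$P_k=\begin{bmatrix}I\\\mu_k^\top\end{bmatrix}\Lambda_k^{1/2}.\tag{2}$$

The three theorems give the following dichotomy.

**Corollary 1.** Use prompts as in Theorem 3. If $\sigma=0$ or $L=1$, the three optimal excess losses are asymptotically equal. If $\sigma>0$, $L\ge2$ and $K\ge2$, then for almost all priors,

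$$\mathcal E_{\rm PT}/\mathcal E_{\rm FT}=\Theta(1),\qquad\mathcal E_{\rm FT}/\mathcal E_{\rm JT}=\Theta\big(n^{(3^L-5)/2}\big).$$

Beating plain training does not require a wide model. The next result combines (2) with GD++.

**Proposition 2.** There is a depth-$L$ model of width $d+1$, with one attention head per layer and weights independent of the priors, whose excess loss with the prompts (2) is $O(n^{-(2^L-1)})$.

### 4.2 The exact one-layer loss

For $T\succeq0$, define

$$\Omega(T)=n\bar\Sigma+T+(\operatorname{tr}T+\sigma^2)I,\qquad\mathcal L(T)=\sigma^2+\operatorname{tr}\bar\Sigma-n\operatorname{tr}\big(\bar\Sigma\,\Omega(T)^{-1}\bar\Sigma\big).$$

The preconditioning assumption of Chang et al. restricts predictions to $x^\top W(nb+\bar p_k)$. Their Theorem 3, in the exact form given in their appendix, shows that the optimal joint loss in this class is $\mathcal L(C+\bar\mu\bar\mu^\top)$.

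Let $\gamma=\beta-\bar\mu$ and $\Omega=\Omega(C)$, and put

$$a=\sum_k\pi_k\operatorname{Cov}_k(\gamma,|\gamma|^2),\qquad\omega=na+2\mathbb E[|\gamma|^2\gamma],\qquad v=a-\bar\Sigma\Omega^{-1}\omega,$$

$$\rho=n\sum_k\pi_k\operatorname{Var}_k(|\gamma|^2)+2\mathbb E(|\gamma|^2+\sigma^2)^2-2\operatorname{tr}(C^2)-\omega^\top\Omega^{-1}\omega.$$

**Theorem 4 (One layer, unrestricted weights).** Let $L=1$ and $n\ge1$. Then $\rho>0$. For either type of prompt and any positive length, the infimum of the joint training loss is

$$\boxed{\mathcal L(C)-n|v|^2/\rho.}$$

The single-head, single-token model of Chang et al., with unrestricted weights, can attain $\mathcal L(C)$. The preconditioning assumption is lossless for joint training of that model if and only if $\bar\mu=0$ and $v=0$.

There are two gains over the restricted solution. Shared weights can subtract $\bar\mu$, and the squared labels can exploit skewness of the mixture.

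### 4.3 Prompt length and depth

The prompts (2) store both a mean and a covariance. Shorter input prompts must rely on the weights to recall some of this information. Let $L^\star(m)$ be the least depth at which joint training with $m$ input tokens gives $\mathcal E_{\rm JT}=o(n^{-2})$.

**Theorem 5 (Length–depth trade-off).** Let $\sigma>0$. If $m\ge d$, then $L^\star(m)=2$. If $1\le m<d$, put

$$r=m(d+1)-\binom m2,\qquad\nu=\min\Big\{j\ge0:\binom{j+r}{r}\ge K\Big\}.$$

For almost all priors,

$$\boxed{\log_3(1+\nu/2)\le L^\star(m)\le\lceil\log_3(8\nu+7)\rceil.}$$

The upper bound holds for all priors. For almost all priors, $\liminf n^2\mathcal E_{\rm JT}>0$ at every depth below the lower bound.

The two bounds differ by less than four, uniformly in $d$, $m$ and $K$. In particular, $L^\star(m)=r^{-1}\log_3K+O_d(1)$ for $1\le m<d$.

## 5 Full Decoupling at Every Depth

**Definition 3 (Task-specific heads).** Let $\mathcal E_{\rm HD}$ be the infimum of the excess loss when each task also has its own prediction head $h_k$.

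**Theorem 6 (Task-specific heads).** For every $\sigma\ge0$ and $L\ge1$, with or without prompts,

$$\boxed{n^D\mathcal E_{\rm HD}\to\kappa_D\operatorname{tr}\bar\Sigma.}$$

Together with Theorem 3, this gives

$$\frac{\mathcal E_{\rm JT}}{\mathcal E_{\rm HD}}\to1+\frac{\sum_k\pi_k|\mu_k-\bar\mu|^2}{\operatorname{tr}\bar\Sigma}.$$

The ratio is independent of depth and noise. Prompts alone therefore achieve covariance-mean decoupling at leading order exactly when the task means coincide.

For one layer with one attention head, Proposition 1 and Theorem 4 of Chang et al. identify the optimal loss with $\mathcal L(\bar\Sigma)$. This value has the correct leading term, but at finite $n$ it is in general only an upper bound, because $h_k$ can also rescale the step size. For example, take $d=1$, zero means, $\sigma>0$ and $\Sigma_1\ne\Sigma_2$. The optimal steps $\Sigma_k/((n+2)\Sigma_k+\sigma^2)$ then differ, so a shared step is suboptimal. Our proofs do not use that identification.

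## 6 Discussion

With noisy labels, a second layer changes the benefit of joint prompt training from a lower-order correction to a better rate. Fine-tuning generically misses this rate because of what pretraining has stored in the weights.

The results concern population optima, and we report no experiments or training dynamics. For $L\ge2$ the loss formulas are asymptotic in $n$. The sharp upper bounds use widths that are independent of $n$ but grow quickly with $d$ and $L$, and the upper bound of Theorem 5 uses prompts of large norm. The lower bounds of Theorems 1, 3, 5 and 6 hold at every width. Theorem 2 requires pretraining that is nearly optimal among all widths.

# Appendix

## A Lemmas

For random arrays, $Y_n=O(a_n)$ means that every $L^p$ norm with $p<\infty$ is $O(a_n)$. Such bounds multiply, by Hölder's inequality.

Let $I+\Delta$ be the empirical second moment of the standard Gaussian vectors $(x_i,\varepsilon_i)$, $i\le n$. Write

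$$\Delta=\begin{bmatrix}E&\xi\\\xi^\top&\delta\end{bmatrix},\qquad B_\beta=\begin{bmatrix}I&0\\\beta^\top&\sigma\end{bmatrix}.$$

Then $G=B_\beta(I+\Delta)B_\beta^\top$, so $S=I+E$ and $b=S\beta+\sigma\xi$. The matrix $\Delta$ is independent of $(k,\beta)$. By the central limit theorem, $\sqrt n\Delta$ converges with all moments to a nondegenerate symmetric Gaussian matrix $\tilde U$. Its upper-left block is distributed as $U$ and is independent of its other entries.

For a polynomial $F$, put $F^\sharp(\Delta,\beta)=F(B_\beta(I+\Delta)B_\beta^\top)$. The Neumann polynomials $\Phi_j(G)=\sum_{i=0}^{j-1}(I-S)^ib$ lie in $\mathcal F_j$ and satisfy

$$\Phi_j^\sharp=\beta-(-E)^j\beta+\sigma\sum_{i=0}^{j-1}(-E)^i\xi.\tag{A1}$$

Orthogonal invariance of $U$ gives

$$\mathbb E[H_D(U)^\top H_D(U)]=\kappa_DI.\tag{A2}$$

**Lemma 1 (Posterior expansion).** Put $N_k=I-S-\Lambda_k/n$ and $\eta_k=\sigma\xi+\sigma^2\psi_k(\beta)/n$. For every $j\ge0$,

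$$\theta_k=\beta+\sum_{i=0}^{j-1}N_k^i\eta_k+O(n^{-(j+1)/2}).\tag{A3}$$

Moreover,

$$\theta_k=\Phi_3(G)+\frac{\sigma^2}n\psi_k+O(n^{-3/2}),\qquad\mathbb E[\theta_k\mid k,\beta]=\beta+\frac{\sigma^2}n\psi_k+O(n^{-3/2}).\tag{A4}$$

**Proof.** By (1), $\theta_k-\beta=\eta_k+N_k(\theta_k-\beta)$. Iterating shows that the remainder in (A3) is $N_k^j\eta_k+N_k^{j+1}(\theta_k-\beta)$. Both $N_k$ and $\eta_k$ are $O(n^{-1/2})$. Also $\theta_k=O(1)$, since it is a conditional expectation of $\beta$. This proves (A3).

Taking $j=2$ gives

$$\theta_k=\beta+\sigma(I-E)\xi+\sigma^2\psi_k/n+O(n^{-3/2}).$$

Now (A4) follows from (A1) and $\mathbb E[(I-E)\xi]=0$. ∎

**Lemma 2 (Conditional means).** If $F\in\mathcal F_j$, then $\mathbb E[F(G)\mid k,\beta]$ is an element of $\mathcal P_j$ that does not depend on $k$.

**Proof.** Given $(k,\beta)$, the context tokens are independent centered Gaussians with covariance

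$$\Gamma_\beta=B_\beta B_\beta^\top=\begin{bmatrix}I&\beta\\\beta^\top&|\beta|^2+\sigma^2\end{bmatrix}.$$

By Isserlis' theorem, their moments of order at most $2j$ are polynomials of degree at most $j$ in $\Gamma_\beta$. ∎

**Lemma 3 (Rigidity).** If $F\in\mathcal F_D$ and $F^\sharp$ is homogeneous of degree $D$ in $\Delta$, then $F^\sharp$ does not depend on $\beta$.

**Proof.** Suppose first that $\sigma>0$. Then $B_\beta$ is invertible, so $Y\mapsto F(\Gamma_\beta+Y)$ is homogeneous of degree $D$. It therefore equals the degree-$D$ part of $F$, for every $\beta$. Hence each $\Gamma_\beta-\Gamma_0$ is a period of $F$. The periods of a polynomial form a linear space, because a periodic polynomial of one variable is constant. The matrices $\Gamma_\beta-\Gamma_0$ span all symmetric matrices with zero upper-left block. So $F$ depends only on $S=I+E$.

Suppose now that $\sigma=0$. Then $G$ has blocks $S$, $S\beta$ and $\beta^\top S\beta$, so $F^\sharp=J(E,\beta)$ for a polynomial $J$. Let $Eu=\lambda u$ with $\lambda\ne0$, and put $E'=-E/\lambda$. Since $(I+E')u=0$, we have $J(E',\beta+u)=J(E',\beta)$. Homogeneity gives $J(E,\beta+u)=J(E,\beta)$. For invertible symmetric $E$, these eigenvectors span $\mathbb R^d$. Continuity covers all other $E$. ∎

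**Lemma 4 (Upper bound).** Let $Q(U)=U^D-H_D(U)$, which has degree less than $D$. For $c\in\mathbb R^d$, define $F^c\in\mathcal F_D$ by

$$F^c(G)=c+\sum_{j=0}^{D-1}(I-S)^j(b-Sc)+n^{-D/2}Q\big(\sqrt n(I-S)\big)(b-c).$$

With the prompts (2),

$$n^D\,\mathbb E_k|F^c(G+P_kP_k^\top/n)-\theta_k|^2\to\kappa_D\,\mathbb E_k|\beta-c|^2.$$

**Proof.** The prompt replaces $S$ by $I-N_k$ and $b$ by $b'=(I-N_k)\theta_k$. The sum telescopes, so the error is

$$-N_k^D(\theta_k-c)+n^{-D/2}Q(\sqrt nN_k)(b'-c).$$

Both $\theta_k$ and $b'$ equal $\beta+O(n^{-1/2})$, and $\sqrt nN_k=-\sqrt nE+O(n^{-1/2})$. Hence $n^{D/2}$ times the error is

$$-H_D(-\sqrt nE)(\beta-c)+O(n^{-1/2}).$$

Independence, convergence of moments and (A2) finish the proof. ∎

**Lemma 5 (Lower bound).** Let $F_{k,n}\in\mathcal F_D$ be arbitrary, with excess loss $\mathcal E_n$. Then $\liminf n^D\mathcal E_n\ge\kappa_D\operatorname{tr}\bar\Sigma$. If for each $n$ the $F_{k,n}$ share their degree-$D$ part, then $\liminf n^D\mathcal E_n\ge\kappa_D\operatorname{tr}C$.

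**Proof.** We may assume that the lower limit is finite and pass to a subsequence that attains it.

*Step 1: a limiting error.* Let $\Theta_{k,n}(\Delta,\beta)=\beta+\sum_{j=0}^{D-1}N_k^j\eta_k$, and define

$$R_{k,n}(Y,\beta)=n^{D/2}\big(F_{k,n}^\sharp-\Theta_{k,n}\big)(Y/\sqrt n,\beta).$$

These polynomials lie in a fixed finite-dimensional space, since their degrees are at most $D$ in $Y$ and $2D$ in $\beta$. By (A3),

$$n^{D/2}(F_{k,n}(G)-\theta_k)=R_{k,n}(\sqrt n\Delta,\beta)+O(n^{-1/2}),$$

with a remainder that does not involve $F_{k,n}$.

On this space, the quadratic forms $R\mapsto\mathbb E_k|R(\sqrt n\Delta,\beta)|^2$ converge to the positive definite form $\mathbb E_k|R(\tilde U,\beta)|^2$. So the coefficients of $R_{k,n}$ are bounded. Along a further subsequence, $R_{k,n}\to R_k$ for every $k$, and

$$\lim n^D\mathcal E_n=\mathbb E|R_k(\tilde U,\beta)|^2.\tag{A5}$$

*Step 2: its top-degree part.* Let $R_k^{\rm top}$ be the part of $R_k$ of degree $D$ in its first argument. Undoing the scaling multiplies terms of degree $j$ by $n^{(j-D)/2}$. Hence $F_{k,n}^\sharp-\Theta_{k,n}\to R_k^{\rm top}$ coefficientwise. By (A1), $\Theta_{k,n}\to\Phi_D^\sharp+(-E)^D\beta$. Therefore

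$$(F_{k,n}-\Phi_D)^\sharp\to J_k:=R_k^{\rm top}+(-E)^D\beta.$$

The space $\{F^\sharp:F\in\mathcal F_D\}$ is finite-dimensional, so it contains $J_k$. Since $J_k$ is homogeneous of degree $D$ in $\Delta$, Lemma 3 shows that it does not depend on $\beta$.

The part of $F^\sharp$ of degree $D$ in $\Delta$ is determined by the degree-$D$ part of $F$. So if the $F_{k,n}$ share that part, $J_k$ does not depend on $k$ either.

*Step 3: projection.* For fixed $(k,\beta)$, project $R_k(\tilde U,\beta)$ orthogonally away from polynomials of degree less than $D$ in $\tilde U$. This gives

$$\tilde J_k(\tilde U)-(-1)^DH_D(U)\beta,$$

where $\tilde J_k$ is the projection of $J_k$. Its second moment is at most (A5).

Conditioning on $(k,\tilde U)$ and keeping only the variance in $\beta$ gives the lower bound $\mathbb E|H_D(U)(\beta-\mu_k)|^2=\kappa_D\operatorname{tr}\bar\Sigma$. If $J_k$ does not depend on $k$, condition on $\tilde U$ alone. This gives $\mathbb E|H_D(U)(\beta-\bar\mu)|^2=\kappa_D\operatorname{tr}C$. ∎

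## B Proofs for Section 4

### B.1 Proof of Proposition 1

Put $D_\ell=(3^\ell-1)/2$, so that $D_{\ell+1}=3D_\ell+1$.

**(a)** Let $\Gamma=Z_0^\top MZ_0$. By induction $Z_\ell=Z_0R_\ell(\Gamma)$, where $R_0=I$ and

$$R_{\ell+1}=R_\ell+\sum_jR_\ell A_{\ell j}R_\ell^\top\Gamma R_\ell V_{\ell j}.$$

Thus $\deg R_\ell\le D_\ell$. If $W_0$ is the embedding, then $\Gamma=nW_0GW_0^\top+\Pi_k$, where $\Pi_k$ is the sum of the outer products of the embedded prompt tokens. Translation by $\Pi_k$ leaves the part of degree $D$ unchanged. For input prompts, $\Pi_k=W_0P_kP_k^\top W_0^\top$.

**(b)** Use one coordinate for each pair $(\phi,c)$, where $\phi$ is a monomial of degree at most $D$ in $G$ and $c$ indexes an input coordinate. The embedding puts $z_c$ in coordinate $(1,c)$ and zero elsewhere.

Suppose that after $\ell$ layers, coordinate $(\phi,c)$ of each token $z$ holds $\phi(G)z_c$ if $\deg\phi\le D_\ell$, and zero otherwise. A monomial with $D_\ell<\deg\phi\le D_{\ell+1}$ factors as $\phi_1\phi_2\phi_3G_{ij}$, with $\phi_1,\phi_2,\phi_3$ of degree at most $D_\ell$. An attention head with query $(\phi_1,c)$, key $(\phi_2,i)$, value $(\phi_3,j)$ and scale $1/n$ writes $\phi(G)z_c$ to coordinate $(\phi,c)$. After $L$ layers, the prediction head can select any $x^\top F(G)$.

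**(c)** The construction in (b) works in any input dimension. Extend data tokens to $(z,0)\in\mathbb R^{d+1+K}$, and use the soft token $(0,\sqrt n\,e_k)$, where $e_k$ is a standard basis vector. The normalized Gram matrix is $\operatorname{diag}(G,e_ke_k^\top)$. Call its last $K$ diagonal entries $t_1,\dots,t_K$. Apply (b) to $F+\sum_jt_j(F_j-F)$, which has degree at most $D$. ∎

### B.2 Proof of Theorem 1

**The case $\sigma=0$ or $L=1$.** Lemma 5 gives the lower bound. For the upper bound, use $F^{\bar\mu}$ from Lemma 4. If $\sigma=0$, the prompts (2) vanish. If $L=1$, then $F^{\bar\mu}=\bar\mu+b-S\bar\mu$, and deleting the prompt changes it by only $O(1/n)$.

**The case $\sigma>0$ and $L\ge2$.** Let $\|\cdot\|$ denote the $L^2$ norm under the full data distribution. For $F_k\in\mathcal F_D$, set

$$Y=\frac n{\sigma^2}(F_k(G)-\theta_k),\qquad\bar Y=\mathbb E[Y\mid k,\beta],\qquad u_k=\frac n{\sigma^2}\big(\mathbb E[F_k(G)\mid k,\beta]-\beta\big).$$

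Lemma 2 gives $u_k\in\mathcal P_D$. By orthogonality and (A4),

$$n^2\mathcal E/\sigma^4=\|Y-\bar Y\|^2+\|\bar Y\|^2,\qquad\bar Y=u_k-\psi_k+O(n^{-1/2}).\tag{A6}$$

The remainder does not depend on the $F_k$.

Without prompts, $u_k=u$ is common to all tasks, and

$$\|u-\psi_k\|^2=\|u-g\|^2+c_{\rm PT}.\tag{A7}$$

This proves the lower bound.

For $p\in\mathcal P_j$, let $\hat p\in\mathcal F_j$ be obtained by substituting $(b,s-\sigma^2)$ for $(\beta,|\beta|^2)$ in a representation of degree at most $j$. Then $\hat p(G)=p(\beta)+O(n^{-1/2})$. Since $D\ge4$, the polynomial $F=\Phi_3+\sigma^2\hat g/n$ lies in $\mathcal F_D$. By (A4), it has $Y=g-\psi_k+O(n^{-1/2})$. This proves the upper bound.

Finally, each prior has full support. So $c_{\rm PT}=0$ forces $g=\psi_k$ for every $k$, and the priors then coincide. ∎

### B.3 Proof of Theorem 2

**1. Determining the limit.** Let $F$ be a sequence of pretrained polynomials with excess loss $\mathcal E_{\rm PT}+o(n^{-2})$, and let $u,Y,\bar Y$ be the associated quantities from B.2. Theorem 1, (A6) and (A7) force $\|u-g\|\to0$ and $\|Y-\bar Y\|\to0$. Hence

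$$\|Y-(g-\psi_k)\|\to0.\tag{A8}$$

By Proposition 1(a) and Lemma 2, a prompt changes $u$ to $u+w_k$ with $w_k\in\mathcal P_{D-1}$. Also $\psi_k\in\mathcal P_1\subseteq\mathcal P_{D-1}$. Applying (A6) to the prompted model gives

$$n\sqrt{\mathcal E}/\sigma^2\ge\|g+w_k-\psi_k\|-o(1)\ge\sqrt{c_{\rm FT}}-o(1),$$

uniformly over prompts.

For the upper bound, take an optimal pretrained $F$. Let $p_k$ be the projection of $g-\psi_k$ onto $\mathcal P_{D-1}$ under prior $k$. By Proposition 1(c), one model realizes $F$ without a prompt and $F-\sigma^2\hat p_k/n$ with one soft token. By (A8), its prompted excess loss satisfies $n^2\mathcal E\to\sigma^4c_{\rm FT}$.

**2. Positivity.** We have $c_{\rm FT}=0$ exactly when $g\in\mathcal P_{D-1}$. Gaussian integration by parts turns the normal equations for $g$ into

$$\mathbb E[g(\beta)^\top\phi(\beta)]=-\mathbb E[\operatorname{div}\phi(\beta)]\qquad\text{for all }\phi\in\mathcal P_D.\tag{A9}$$

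Choose a basis of $\mathcal P_D$ that extends a basis of $\mathcal P_{D-1}$. The coefficients of the linear system (A9) are polynomials in $(\mu_k,\Sigma_k)_k$. By Cramer's rule, $g\in\mathcal P_{D-1}$ is equivalent to the vanishing of finitely many numerator polynomials. To show that one of them is nonzero, it suffices to find one parameter value at which the system is nonsingular and its solution lies outside $\mathcal P_{D-1}$. A singular covariance is allowed for this purpose.

Take all $\mu_k=0$, $\Sigma_1=0$, and $\Sigma_k=I$ for $k\ge2$. The system is nonsingular because $K\ge2$. Let $\ell$ be an orthogonal polynomial of degree $D-1$ for the measure $t\,\chi_d^2(dt)$. Its zeros lie in $(0,\infty)$, so $\ell(0)\ne0$. We test (A9) with $\phi(\beta)=\beta\,\ell(|\beta|^2)\in\mathcal P_D$.

Suppose that $g\in\mathcal P_{D-1}$. Then $g(\beta)^\top\beta$ vanishes at zero and has ordinary degree at most $2D-1$. Its average over the orthogonal group is therefore $|\beta|^2p(|\beta|^2)$ with $\deg p\le D-2$. By orthogonality and $\phi(0)=0$, the left side of (A9) is zero.

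For $k\ge2$, we have $\mathbb E_k\operatorname{div}\phi=\mathbb E_k[|\beta|^2\ell(|\beta|^2)]=0$. So the right side is $-\pi_1d\,\ell(0)\ne0$, a contradiction.

The exceptional priors thus lie in the zero set of a nonzero polynomial. The union of these sets over $L$ has measure zero. ∎

### B.4 Proof of Theorem 3

By Proposition 1(a), all prompted polynomials share their degree-$D$ part, so Lemma 5 gives the lower bound. Lemma 4 with $c=\bar\mu$ gives the matching upper bound, since $\mathbb E|\beta-\bar\mu|^2=\operatorname{tr}C$. Proposition 1 realizes these predictors with the input prompts (2), or with one soft token. Longer prompts can be padded with zeros. ∎

### B.5 Proof of Proposition 2

Use the identity embedding and

$$c_\ell=(4/9)^\ell,\qquad A_\ell=\frac{\operatorname{diag}(I,0)}{nc_\ell},\qquad V_\ell=-\operatorname{diag}(I/3,1),\qquad h=-e_{d+1}.$$

Let $S_\ell,b_\ell$ be the upper blocks of $Z_\ell^\top MZ_\ell/n$, and put $T_\ell=S_\ell/c_\ell$. Then $T_0=I-N_k$ and $b_0=T_0\theta_k$. Layer $\ell$ maps each token $(x',y')$ to $((I-T_\ell/3)x',\ y'-x'^\top b_\ell/c_\ell)$. Consequently,

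$$I-T_{\ell+1}=(I-T_\ell)^2(I-T_\ell/4),\qquad b_{\ell+1}=(I-T_\ell/3)(I-T_\ell)b_\ell.$$

All $T_\ell$ commute. Put $M_\ell=\prod_{j<\ell}(I-T_j/3)$ and $R_\ell=\prod_{j<\ell}(I-T_j)$. The query feature after $\ell$ layers is $M_\ell x$, while $b_\ell=M_\ell R_\ell T_0\theta_k$ and $T_\ell=M_\ell^2T_0/c_\ell$. So layer $\ell$ lowers the query label by

$$x^\top T_\ell R_\ell\theta_k=x^\top(R_\ell-R_{\ell+1})\theta_k.$$

The prediction is therefore $x^\top(I-R_L)\theta_k$. The recursion gives $I-T_\ell=O(n^{-2^\ell/2})$, and hence $R_L\theta_k=O(n^{-(2^L-1)/2})$. ∎

### B.6 Proof of Theorem 4

**1. Reduction to least squares.** By Proposition 1(a), $F_k$ is a task-specific intercept plus a common linear function of $G$. We first minimize the loss $\sigma^2+\mathbb E|F_k-\beta|^2$ over this whole class.

Make the invertible change of tokens $y_i\mapsto y_i-\bar\mu^\top x_i$. The new Gram blocks are $S$ and

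$$\tilde b=S\gamma+\sigma\xi,\qquad\tilde s=\gamma^\top S\gamma+2\sigma\gamma^\top\xi+\sigma^2(1+\delta).$$

Put $t=(\tilde b,\ \tilde s-\operatorname{tr}(CE)-\sigma^2)$. Then $t=(\gamma,|\gamma|^2)+\zeta$, where

$$\zeta=\big(E\gamma+\sigma\xi,\ \ \operatorname{tr}(E(\gamma\gamma^\top-C))+2\sigma\gamma^\top\xi+\sigma^2\delta\big).$$

The problem is the linear regression of $\gamma$ on $E$, $t$ and the task indicators. The matrix $E$ is centered and independent of $(k,\gamma)$, and $\mathbb E[\zeta\mid x_1,\dots,x_n]=0$. Thus $E$ is orthogonal to the target and to the other regressors, and can be dropped.

The blocks $E,\xi,\delta$ are uncorrelated. The matrix $\sqrt nE$ has the covariance of $U$, while $n\mathbb E\xi\xi^\top=I$ and $n\mathbb E\delta^2=2$. Using $\mathbb E\gamma=0$, we obtain

$$n\mathbb E\zeta\zeta^\top=\begin{bmatrix}C+(\operatorname{tr}C+\sigma^2)I&2\mathbb E[|\gamma|^2\gamma]\\2\mathbb E[|\gamma|^2\gamma]^\top&2\mathbb E(|\gamma|^2+\sigma^2)^2-2\operatorname{tr}(C^2)\end{bmatrix}.$$

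Since $\mathbb E[\zeta\mid k,\beta]=0$, it follows that

$$n\sum_k\pi_k\operatorname{Cov}_k(t)=\begin{bmatrix}\Omega&\omega\\\omega^\top&\rho+\omega^\top\Omega^{-1}\omega\end{bmatrix},\qquad\sum_k\pi_k\operatorname{Cov}_k(\gamma,t)=[\bar\Sigma\ \ a].$$

The first matrix is positive definite, because $(\gamma,|\gamma|^2)$ has nonsingular covariance under each prior. Hence $\rho>0$. By block inversion, the explained within-task variance is $n\operatorname{tr}(\bar\Sigma\Omega^{-1}\bar\Sigma)+n|v|^2/\rho$. This gives the stated value.

**2. One input token suffices.** The optimal linear part has the form $W\tilde b+w(\tilde s-\operatorname{tr}(CS))$ with $w\in\mathbb R^d$. A prompt token $(p,p_0)$, in the new coordinates, adds

$$\big(p_0Wp+w(p_0^2-p^\top Cp)\big)/n.$$

If $W$ is invertible, any intercept $c\ne0$ is obtained from

$$p=nW^{-1}c/p_0,\qquad p_0^4=n^2c^\top W^{-\top}CW^{-1}c.$$

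The zero token gives $c=0$. A singular $W$ can be approximated by invertible matrices.

**3. The single-head model.** The model of Chang et al. predicts $x^\top[W\ \ w](G+p_kp_k^\top/n)\alpha$, with free $W$, $w$ and $\alpha,p_k\in\mathbb R^{d+1}$. Take $w=0$, $\alpha=(-\bar\mu,1)$ and $W=n\bar\Sigma\Omega^{-1}$. The tokens $p_k=(\bar p_k,1+\bar\mu^\top\bar p_k)$ give arbitrary intercepts. This realizes the regression on $\tilde b$ and the task indicators, whose loss is $\mathcal L(C)$.

If $\bar\mu\ne0$, then $\Omega(C+\bar\mu\bar\mu^\top)\succ\Omega(C)$, so the restricted optimum is strictly worse.

If $\bar\mu=0$, the residual of this regression has covariance $a-W\omega/n=v$ with $s$. Replacing $w=0$ by $\epsilon v$, and adjusting the prompts to keep the intercepts fixed, changes the loss by $-2\epsilon|v|^2+O(\epsilon^2)$. So the restriction is lossy when $v\ne0$. When $\bar\mu=v=0$, part 1 shows that it is lossless. ∎

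### B.7 Proof of Theorem 5

For $m\ge d$, Theorem 3 gives order $n^{-1}$ at depth one and $n^{-4}$ at depth two. From now on let $1\le m<d$.

**1. Lower bound.** Put $q=d(d+3)/2$. The formula for $r$ is increasing in $m\le d-1$ and equals $q-2$ at $m=d-1$. Thus $q-r\ge2$.

A prompt $P$ matters only through $PP^\top$. After right multiplication by an orthogonal matrix, it is lower trapezoidal. We write it as $P(u)$, with $u\in\mathbb R^r$.

For $F\in\mathcal F_D$, consider the polynomial

$$\beta\mapsto n\big(\mathbb E[F(G+P(u)P(u)^\top/n)\mid\beta]-\beta\big).\tag{A10}$$

Let $\Psi(u)\in\mathbb R^q$ list its constant term and the upper triangle, including the diagonal, of its linear coefficient matrix. For every $F$ and $n$, the map $\Psi$ is polynomial of degree at most $2D$ in $u$.

Suppose that $n^2\mathcal E\to0$ along a sequence of models with prompts $P(u_{k,n})$. By (A6), the polynomial (A10) at $u_{k,n}$ converges to $\Lambda_k(\mu_k-\beta)$ in $L^2$ under prior $k$. Its degree is bounded, so its coefficients converge. Hence

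$$\Psi_n(u_{k,n})\to\tau_k:=(\Lambda_k\mu_k,-\Lambda_k)\in\mathbb R^q.$$

The tuple $(\tau_k)_k$ therefore lies in the closure of the image of the polynomial map

$$(\Psi,u_1,\dots,u_K)\mapsto(\Psi(u_1),\dots,\Psi(u_K)),$$

where $\Psi$ ranges over all polynomial maps $\mathbb R^r\to\mathbb R^q$ of degree at most $2D$. This map has $q\binom{2D+r}r+Kr$ variables and $Kq$ coordinates.

If there are more coordinates than variables, the coordinates are algebraically dependent. A nonzero polynomial, depending only on $d,m,K,L$, then vanishes on the image and its closure. The map $(\mu_k,\Sigma_k)\mapsto\tau_k$ is a diffeomorphism onto an open subset of $\mathbb R^q$, so almost all priors avoid this zero set.

Consequently, for almost all priors and every $L$, the condition $\liminf n^2\mathcal E_{\rm JT}=0$ implies

$$K\le\frac q{q-r}\binom{2D+r}r\le\Big(1+\frac r2\Big)\binom{2D+r}r\le\binom{4D+r}r.$$

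The last inequality holds because the ratio of the binomial coefficients is

$$\prod_{i=2D+1}^{4D}\Big(1+\frac ri\Big)\ge\Big(1+\frac r{4D}\Big)^{2D}\ge1+\frac r2.$$

Thus $\nu\le4D=2(3^L-1)$, which is the lower bound.

**2. Upper bound.** The first $m$ columns of a symmetric $(d+1)\times(d+1)$ matrix contain $r$ free entries. Any choice of these entries with positive definite leading $m\times m$ block extends to a positive semidefinite matrix of rank $m$. Indeed, if $B$ is the matrix of these columns and $B_0$ is its leading block, take $BB_0^{-1}B^\top$.

These choices form an open subset of $\mathbb R^r$. Evaluations on an open set span the dual of the polynomials of degree at most $\nu$, a space of dimension $\binom{\nu+r}r\ge K$. We can therefore find positive semidefinite matrices $\Pi_1,\dots,\Pi_K$ of rank $m$, and scalar polynomials $\ell_k$ of degree at most $\nu$, with $\ell_k(\Pi_j)=\delta_{kj}$.

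Let

$$F_k(G)=(I+N_k+N_k^2)(b+\Lambda_k\mu_k/n).$$

This polynomial has degree at most three, and $F_k-\theta_k=-N_k^3\theta_k=O(n^{-3/2})$. For $t>0$, define

$$F^{(t)}(Y)=\sum_k\ell_k(Y/t)^4\,F_k(Y-t\Pi_k).$$

Give task $j$ an $m$-token prompt with $P_jP_j^\top=nt\Pi_j$. Its prompted polynomial is

$$\sum_k\ell_k(\Pi_j+G/t)^4\,F_k\big(G+t(\Pi_j-\Pi_k)\big).$$

Fix $n$ and let $t\to\infty$. The term $k=j$ converges coefficientwise to $F_j$. Every other term has coefficients of size $O(t^{-4}\cdot t^3)$. All moments of $G$ are finite, so the excess loss converges to that of $(F_k)_k$, which is $O(n^{-3})$.

Finally, $\deg F^{(t)}\le4\nu+3$. Proposition 1 realizes this polynomial whenever $D\ge4\nu+3$, that is, whenever $3^L\ge8\nu+7$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 6

With any prompts and task-specific heads, each task uses a polynomial in $\mathcal F_D$. The first part of Lemma 5 gives the lower bound.

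By Proposition 1(b), task-specific heads realize every tuple in $\mathcal F_D^K$ without prompts. Choose $F_k(G)=F^{\mu_k}(G+P_kP_k^\top/n)$, with the matrices $P_k$ of (2). Lemma 4 gives

$$n^D\mathcal E\to\kappa_D\sum_k\pi_k\mathbb E_k|\beta-\mu_k|^2=\kappa_D\operatorname{tr}\bar\Sigma.\qquad∎$$
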